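# REDUNDANT CONSTRAINTS AND THE STATIONARY POINTS OF A SEMISMOOTH REFORMULATION OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the unconstrained Fischer–Burmeister merit function for the KKT-conditions of a variational inequality in $\mathbb R^n$ whose feasible set is given by finitely many concave $C^\infty$-inequalities with a Slater point. The stationary points with feasible primal part are KKT-points for all strongly monotone $C^1$-maps if and only if the constraint map sends feasible segments to curves of constant speed. This fails for every polynomial system that is not affine. However, if the feasible set is compact and the constraints have bounded Hessians, then $n^2/2+O(n)$ redundant concave constraints make every stationary point a KKT-point, simultaneously for all monotone $C^1$-maps. The construction uses Nash's embedding theorem, and the term $n^2/2$ is optimal in the worst case. We also determine which unbounded sets have a description of this kind.

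**Key Words:** Variational inequality problem, KKT-conditions, merit function, redundant constraints, isometric embedding.

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be a $C^1$-function. The variational inequality VIP$(X,F)$ asks for an $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$. By a *description* of $X$ we mean a $C^\infty$-function $g:\mathbb R^n\to\mathbb R^m$ with concave components such that

$$X=\{x\mid g(x)\ge0\}\qquad\text{and}\qquad g(\hat x)>0\ \text{ for some }\hat x .$$

Then $\operatorname{int}X=\{x\mid g(x)>0\}$, and the solutions of VIP$(X,F)$ are the $x$-parts of the *KKT-points*, defined by

$$L(x,z):=F(x)-\nabla g(x)z=0,\qquad g(x)\ge0,\quad z\ge0,\quad z^Tg(x)=0 .$$

Let $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$ be the Fischer–Burmeister function [3], and put $\psi:=\varphi^2/2$. Facchinei, Fischer and Kanzow [1] proposed to find KKT-points by unconstrained minimization of

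$$\Psi(x,z):=\tfrac12\|L(x,z)\|^2+\sum_{i=1}^m\psi(g_i(x),z_i).$$

This function is continuously differentiable, and its zeros are the KKT-points. Since descent methods only find stationary points, one needs to know when these are zeros. The natural hypothesis on $F$ is

**(M)** $\nabla F(x)$ is positive semidefinite on $\mathbb R^n$ and positive definite on the lineality space of $X$.

For compact $X$ it holds at every $x$ if $F$ is monotone. We call the description $g$ *benign* if, for every $C^1$-function $F$, each stationary point $(x,z)$ of $\Psi$ at which (M) holds is a KKT-point.

Affine descriptions are benign by [1, Theorem 4.4]; see [4] for the earlier case of complementarity problems. For nonlinear constraints, [1, Theorem 4.3] assumes that $\nabla_xL(x,z)$ is positive semidefinite, and this may fail when $z$ has a negative component. Spurious stationary points do occur, see [2]: for $F(x)=x/2-5$ and $g(x)=x-x^2/2$, the point $(0,-1)$ is one. The remedy in [2, 7, 10] is to give up unconstrained minimization and impose bounds such as $z\ge0$.

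A remark at the end of [1] points in another direction. It notes that redundant affine constraints can remove the other, strict definiteness assumption of [1, Theorem 4.3]. So the stationary points depend on how $X$ is written, and we ask:

(a) Which descriptions are benign?

(b) Can a description be made benign by adding redundant constraints, and how many are needed?

To our knowledge these questions have not been studied. The effect of a *parametrization* of the feasible set on stationary points is analyzed in [8], but that is a different problem.

For (a) we find a geometric condition. The stationary points with $x\in X$ behave as in the affine case if and only if $g$ maps every segment in $X$ to a curve traversed at constant speed (Theorem 3.1). If this condition fails, then $\Psi$ has a spurious strict local minimizer for some strongly convex program. In particular, a polynomial description is benign only if it is affine.

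For (b) the answer is positive when $X$ is compact and the Hessians of $g$ are bounded, for example when the constraints are quadratic. One list of $n^2/2+O(n)$ concave constraints, all inactive on $X$, then works for all monotone $F$ (Theorem 4.6). In the worst case at least $n(n+1)/2$ are needed (Theorem 4.11). If $g$ may also be changed outside $X$, no growth assumption is required and we can treat unbounded sets. Among the sets that have a description, those with a benign one are exactly the intersections of a polyhedron with a cylinder over a compact set that has a description (Corollary 4.9).

These results concern stationary points only. We make no claim about bounded level sets, and in general the added constraints are not given by formulas.

Section 2 contains some inequalities for $\psi$ and the notion of constant speed. Question (a) is treated in Section 3 and question (b) in Section 4.

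**Notation.** *Smooth* means $C^\infty$. As in [1], $\nabla G$ is the transposed Jacobian of $G$. The partial derivatives of $\psi$ are $\psi_a$ and $\psi_b$. Norms are Euclidean or spectral, and $B_\rho$ is the closed ball of radius $\rho$ about the origin. We use standard facts on relative interiors and recession cones from [11, Sections 6 and 8].

## 2 Stationary Points and Maps of Constant Speed

We begin with the properties of $\psi$ that will be needed. Parts (a) and (f) are standard.

**Lemma 2.1** *For $(a,b)\in\mathbb R^2$ the following hold.*

*(a) $\psi_a\psi_b\ge0$. Each of the equations $\psi_a\psi_b=0$ and $\psi_b=0$ is equivalent to $\varphi=0$.*

*(b) $\psi_b\le b$.*

*(c) $\psi_b\le\frac14\max\{a,0\}$.*

*(d) If $a<0$, then $\psi_a\psi_b\ge|a|\,|\psi_b|$.*

*(e) If $a<0$ and $\psi_b>\frac35a$, then $b>\frac34|a|$.*

*(f) If $a>0$, then $\psi$ is smooth near $(a,0)$ and $\psi_{bb}(a,0)=1$. Moreover, $\psi_b=b+O(b^2)$ and $\psi_a=O(b^3)$ as $b\to0$.*

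**Proof.** At the origin $\nabla\psi=0$. Elsewhere, with $r:=\sqrt{a^2+b^2}$,

$$\psi_a=-\varphi\,(1-a/r),\qquad\psi_b=-\varphi\,(1-b/r).$$

The factors in parentheses are nonnegative and vanish only at zeros of $\varphi$, which gives (a). Since $-\varphi\le b$, we have $\psi_b\le b-b^2/r$, which gives (b).

Unless $a,b>0$, we have $\varphi\ge0$ and hence $\psi_b\le0$. If $a,b>0$, put $s:=r-b$. Then $\psi_b=(a-s)s/r\le a^2/(4r)\le a/4$. This proves (c).

For $a<0$ we have $\varphi\ge|a|$ and $1-a/r\ge1$, so (d) holds. For fixed $a<0$, both $\varphi$ and $1-b/r$ are positive and decreasing in $b$. At $b=\frac34|a|$ their product is $\frac32|a|\cdot\frac25=\frac35|a|$, and (e) follows. Finally, (f) follows from $\varphi=-b+b^2/(2a)+O(b^4)$ and $1-a/r=O(b^2)$. $\square$

With $u:=L(x,z)$, the equation $\nabla\Psi(x,z)=0$ reads

$$\nabla F(x)u-\sum_iz_i\nabla^2g_i(x)u+\sum_i\psi_a(g_i(x),z_i)\nabla g_i(x)=0,\tag{1}$$

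$$\nabla g_i(x)^Tu=\psi_b(g_i(x),z_i)\qquad(i=1,\dots,m).\tag{2}$$

We call a triple $(x,z,u)$ *compatible* if it satisfies (2). This notion does not involve $F$. Put

$$t_i:=\nabla g_i(x)^Tu,\qquad q_i:=-u^T\nabla^2g_i(x)u\ge0,$$

$$Q(x,z,u):=\sum_iz_iq_i+\sum_i(\psi_a\psi_b)(g_i(x),z_i).$$

As in the proof of [1, Theorem 4.3], we multiply (1) by $u^T$ and use (2). This shows that every stationary point satisfies

$$u^T\nabla F(x)u+Q(x,z,u)=0.\tag{3}$$

If $u=0$ at a stationary point, then it is a KKT-point by (2) and Lemma 2.1 (a). Lemma 2.1 (b) gives the basic estimate: for every compatible triple,

$$z_iq_i\ge t_iq_i\qquad(i=1,\dots,m).\tag{4}$$

**Definition 2.2** Let $U$ be a convex set with nonempty interior. A smooth field $K$ of symmetric matrices is a *Killing field* on $U$ if $u^TK(x+su)u$ is independent of $s$ on every segment contained in $U$. The function $g$ has *constant speed* on $U$ if $\nabla g\nabla g^T$ is a Killing field on $U$.

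Killing fields are the classical Killing tensors of order two of Euclidean space. They form a vector space that contains the constant fields. The derivative of $\|\nabla g(x+su)^Tu\|^2$ at $s=0$ is $-2\sum_it_iq_i$. Hence $g$ has constant speed on $U$ if and only if

$$\sum_it_iq_i=0\qquad\text{for all }x\in U,\ u\in\mathbb R^n.\tag{5}$$

By continuity it suffices to check (5) on the interior of $U$.

## 3 Stationary Points over the Feasible Set

By (4), constant speed is sufficient for $Q\ge0$. We now show that it is also necessary.

**Theorem 3.1** *For a description $g$ of $X$, the following assertions are equivalent.*

*(a) $g$ has constant speed on $X$.*

*(b) For every $C^1$-function $F$, each stationary point $(x,z)$ of $\Psi$ with $x\in X$ at which (M) holds is a KKT-point.*

*(c) If $F$ is the gradient of a strongly convex quadratic function, each stationary point of $\Psi$ with $x\in\operatorname{int}X$ is a KKT-point.*

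*(d) If $F$ is the gradient of a smooth strongly convex function, each strict local minimizer of $\Psi$ with $x\in\operatorname{int}X$ is a KKT-point.*

*In particular, every benign description has constant speed on $X$.*

**Proof.** Clearly (b) implies (c) and (d).

Assume (a), and let $(x,z)$ be as in (b). By (3), (4) and (5),

$$0\ge u^T\nabla F(x)u+\sum_i(\psi_a\psi_b)(g_i(x),z_i).$$

All terms on the right are nonnegative, so they vanish. Lemma 2.1 (a) and (2) then give $\nabla g(x)^Tu=0$. It remains to show that $x+\mathbb Ru\subseteq X$, because (M) then yields $u=0$.

Put $\delta:=\min_ig_i(\hat x)$ and $x_\tau:=x+\tau(\hat x-x)$ for $0<\tau\le1$. Then $g_i(x_\tau)\ge\tau\delta$, and $\|\nabla g(x_\tau)^Tu\|\le C\tau$ for some $C>0$. By (a),

$$g_i(x_\tau+su)\ge\tau(\delta-C|s|)$$

as long as $x_\tau+su$ stays in $X$. So this line does not reach the boundary of $X$ for $|s|<\delta/C$. Letting $\tau\to0$, we see that $0$ is an interior point of the closed interval $\{s\mid x+su\in X\}$. By (a), $\nabla g(x+su)^Tu=0$ on the whole interval, so the same argument applies at each of its points. The interval is therefore open and equals $\mathbb R$. This proves (b).

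Now suppose that (a) fails. The sum in (5) is odd in $u$, so it has a negative value $-\kappa$ at some pair $(\bar x,v)$ with $\bar x\in\operatorname{int}X$. Put $u:=\varepsilon v$ with $\varepsilon>0$ small. By Lemma 2.1 (f), the equations (2) at $\bar x$ have a solution

$$\bar z_i=\varepsilon\nabla g_i(\bar x)^Tv+O(\varepsilon^2),$$

and $Q(\bar x,\bar z,u)=-\kappa\varepsilon^3+O(\varepsilon^4)$. Fix $\varepsilon$ so small that $Q<0$ and $\psi_{bb}(g_i(\bar x),\bar z_i)>0$ for all $i$. The vector

$$p:=\sum_i\bar z_i\nabla^2g_i(\bar x)u-\sum_i\psi_a(g_i(\bar x),\bar z_i)\nabla g_i(\bar x)$$

satisfies $u^Tp=-Q>0$. Hence

$$H:=I-\frac{uu^T}{\|u\|^2}+\frac{pp^T}{u^Tp}$$

is symmetric and positive definite, and $Hu=p$. Define

$$F(x):=H(x-\bar x)+u+\nabla g(\bar x)\bar z .$$

Then $L(\bar x,\bar z)=u\ne0$, and (1) and (2) hold. Thus (c) fails.

To refute (d), write $\xi:=x-\bar x$ and replace $F$ by $F+\nabla\eta$, where

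$$\eta(x):=\mu\,(u^T\xi)\,\|\xi\|^2\,\chi(\xi/\delta).$$

Here $\mu,\delta>0$, and $\chi$ is smooth, has compact support and equals $1$ near the origin. The function $\Psi$ is smooth near $(\bar x,\bar z)$. It changes by $L^T\nabla\eta+\frac12\|\nabla\eta\|^2$, which equals

$$\mu\left(\|u\|^2\|\xi\|^2+2(u^T\xi)^2\right)$$

up to terms of third order in $(\xi,z-\bar z)$. So $(\bar x,\bar z)$ remains stationary. In the Hessian of $\Psi$ at this point only the $xx$-block changes. It increases by at least $2\mu\|u\|^2I$, by an amount independent of $\delta$. The $zz$-block is

$$\nabla g(\bar x)^T\nabla g(\bar x)+\operatorname{diag}\big(\psi_{bb}(g_i(\bar x),\bar z_i)\big),$$

which is positive definite. Hence the whole Hessian is positive definite for large $\mu$. Fix such a $\mu$. Since $\sup\|\nabla^2\eta\|=O(\delta)$, the new $F$ is the gradient of a strongly convex function when $\delta$ is small. Thus (d) fails. $\square$

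The local minimizer just constructed is nondegenerate, and its merit value is $O(\varepsilon^2)$. So it can be made to have an arbitrarily small positive residual.

**Corollary 3.2** *Assertions (a)–(d) of Theorem 3.1 fail in each of the following cases:*

*(a) all $g_i$ are polynomials, and at least one is not affine;*

*(b) exactly one $g_i$ is not affine on $X$.*

**Proof.** Suppose that $g$ has constant speed on $X$, and let $x\in\operatorname{int}X$. Then $\sum_i(\nabla g_i(x+su)^Tu)^2$ is constant for small $s$.

In case (a) this is a sum of squares of real polynomials in $s$. Their leading terms cannot cancel, so each polynomial is constant. In case (b) all summands but one are constant, hence so is the last. In both cases all Hessians vanish on $\operatorname{int}X$, a contradiction. $\square$

On unbounded sets, constant speed imposes a further restriction.

**Proposition 3.3** *Let the description $g$ have constant speed on $X$. Then each $g_i$ is affine on $X$ or constant on every ray contained in $X$.*

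**Proof.** Let $d$ be a recession direction of $X$. Each $g_i$ is concave and nonnegative on the rays $x+\mathbb R_+d$ with $x\in X$. Hence $\nabla g_i(x+sd)^Td$ is nonnegative and nonincreasing in $s\ge0$. The sum of the squares of these functions is constant, so each of them is constant. Thus $d^T\nabla^2g_i(x)d=0$, and semidefiniteness gives $\nabla^2g_i(x)d=0$ on $X$.

It follows that $\alpha_i:=\nabla g_i(x)^Td\ge0$ does not depend on $x\in X$. Replacing $u$ by $u+d$ in (5) leaves $q_i$ unchanged and adds $\alpha_i$ to $t_i$. Therefore $\sum_i\alpha_iq_i=0$ for all $x\in X$ and all $u$. All terms are nonnegative, so $\alpha_i=0$ unless $\nabla^2g_i$ vanishes on $X$. $\square$

**Example 3.4** The set $X=\{x\in\mathbb R^2\mid x_2\ge x_1^2\}$ has no benign description. Indeed, a component that vanishes at a boundary point is not constant on the vertical ray above that point. By Proposition 3.3 it is affine on $X$, so it vanishes at only one point of $X$. Finitely many such components cannot account for the whole boundary.

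## 4 Redundant Constraints

We now add constraints in order to obtain constant speed. The sum in (5) must cancel exactly, the new functions must be concave, and the stationary points outside $X$ must be excluded as well.

### 4.1 Compact X

We use Nash's theorem [9] with the dimension obtained by Günther [6],

$$\nu(n):=\max\{n(n+5)/2,\ n(n+3)/2+5\}.$$

Every smooth $n$-dimensional Riemannian manifold has a smooth isometric embedding into $\mathbb R^{\nu(n)}$. We need only the following special case.

**Theorem 4.1** (Nash, Günther) *If $S$ is a smooth field of symmetric positive definite matrices on an open ball in $\mathbb R^n$, then $S=\nabla E\nabla E^T$ for some smooth map $E$ from this ball into $\mathbb R^{\nu(n)}$.*

The next lemma lets us work on a ball.

**Lemma 4.2** *Let $k$ be smooth and concave on $\operatorname{int}B_{3\rho}$. Then there is a smooth concave function $\tilde k$ on $\mathbb R^n$ that equals $k$ on $B_\rho$ and satisfies $\nabla^2\tilde k(x)\to0$ and $\tilde k(x)\to-\infty$ as $\|x\|\to\infty$.*

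**Proof.** Choose a smooth $\omega$ with $\omega=0$ on $(-\infty,\rho]$, $\omega''>0$ on $(\rho,\infty)$, and $\omega''(s)\to0$ as $s\to\infty$. The function $\omega(\|x\|)$ is smooth, convex and coercive. Its Hessian is positive definite outside $B_\rho$ and tends to zero at infinity.

Let $\chi$ be smooth, equal to $1$ on $B_{3\rho/2}$ and equal to $0$ outside $B_{2\rho}$. The Hessian of $\chi k$ is negative semidefinite outside the compact shell between these balls. So $\tilde k:=\chi k-\mu\,\omega(\|x\|)$ has the required properties for large $\mu$. $\square$

The components of the map $E$ in Theorem 4.1 need not be concave. We correct this by mixing them with an explicit map. For $\|x\|<1/2$ and $\theta\in\{0,1\}$, put

$$Y(x):=\sqrt{1-\|x\|^2}\;x,\qquad f_\theta(x):=-\frac12\int_0^{\|x\|^2}\Big(4-\theta-\frac1{1-s}\Big)^{1/2}ds .$$

For $N\ge n+1$, let $O$ be an orthogonal $N\times N$ matrix whose first column is $N^{-1/2}(1,\dots,1)^T$. Define

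$$Z_\theta(x):=O\,\big(f_\theta(x),Y(x),0\big)\in\mathbb R^N,$$

where the block $0$ has length $N-n-1$.

**Lemma 4.3** *All components of $Z_\theta$ have negative definite Hessians near the origin, and $\nabla Z_\theta\nabla Z_\theta^T+\theta xx^T$ is a Killing field on $\operatorname{int}B_{1/2}$.*

**Proof.** The second derivatives of $Y$ vanish at the origin, and $\nabla^2f_\theta(0)=-\sqrt{3-\theta}\,I$. So each component of $Z_\theta$ has Hessian $-\sqrt{(3-\theta)/N}\,I$ there. With $s=\|x\|^2$ we have

$$\|\nabla Y^Tu\|^2=(1-s)\|u\|^2+\Big(\frac s{1-s}-2\Big)(x^Tu)^2,$$

$$(\nabla f_\theta^Tu)^2=\Big(4-\theta-\frac1{1-s}\Big)(x^Tu)^2 .$$

Since $O$ is orthogonal,

$$\|\nabla Z_\theta^Tu\|^2+\theta(x^Tu)^2=\|u\|^2-\left(\|x\|^2\|u\|^2-(x^Tu)^2\right).$$

The right-hand side does not change when a multiple of $u$ is added to $x$. $\square$

**Proposition 4.4** *Let $T$ be a smooth field of symmetric matrices on $\mathbb R^n$, let $\rho>0$, and put $N:=\nu(n)+n+1$. Then there is a smooth $k:\mathbb R^n\to\mathbb R^N$ such that $T+\nabla k\nabla k^T$ is a Killing field on $B_\rho$. Its components can be chosen concave and positive on $B_\rho$, with $\nabla^2k_j(x)\to0$ and $k_j(x)\to-\infty$ as $\|x\|\to\infty$.*

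**Proof.** Choose $\mu$ such that $\mu I-T$ is positive definite on $B_{4\rho}$. Theorem 4.1 gives a map $E$ with $\nabla E\nabla E^T=\mu I-T$ on the interior of this ball. By Lemma 4.3 there is an $\varepsilon>0$ such that the components of $x\mapsto Z_0(\varepsilon x)$ have negative definite Hessians on $B_{3\rho}$. Put

$$k(x):=O\,\big(\lambda f_0(\varepsilon x),\ \lambda Y(\varepsilon x),\ E(x)\big)=\lambda Z_0(\varepsilon x)+O\,\big(0,0,E(x)\big).$$

For large $\lambda$ all components of $k$ are concave on $B_{3\rho}$. Since $O$ is orthogonal,

$$T(x)+\nabla k(x)\nabla k(x)^T=\mu I+\lambda^2\varepsilon^2\,\nabla Z_0(\varepsilon x)\nabla Z_0(\varepsilon x)^T,$$

and this is a Killing field by Lemma 4.3. Add constants to make $k$ positive on $B_\rho$, and apply Lemma 4.2 to each component. $\square$

It remains to control the points outside the ball on which the speed is constant. Fix unit vectors $c_1,\dots,c_{2n-1}\in\mathbb R^n$ such that the first $n$ are the coordinate vectors and any $n$ of them are linearly independent. By compactness there is a $\gamma\in(0,1]$ with

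$$\max_{j\in J}|c_j^Tv|\ge\gamma\|v\|\qquad\text{for all }v\in\mathbb R^n\text{ and all index sets }J\text{ with }|J|=n.\tag{6}$$

**Proposition 4.5** *Let $R>0$ and $\rho:=2R/\gamma$. Let $G$ be a smooth vector function on $\mathbb R^n$ with concave components such that*

*(a) $G$ has constant speed on $B_\rho$;*

*(b) $G_1(x)=\lambda(R_0-\|x\|^2)$ for some $\lambda>0$ and $R_0\in\mathbb R$;*

*(c) the numbers $\beta_i:=\limsup_{\|x\|\to\infty}\|\nabla^2G_i(x)\|$ satisfy $\sum_{i\ge2}\beta_i^2\le\lambda^2$.*

*Append to $G$ the $4n-2$ affine functions $\ell_j^\pm(x):=\sigma(R\pm c_j^Tx)$. If $\sigma$ is sufficiently large, then every compatible triple of the enlarged system with $u\ne0$ satisfies $Q(x,z,u)>0$.*

**Proof.** Write $Q=S+W$, where $S:=\sum z_iq_i$ and $W:=\sum\psi_a\psi_b$. Only the components of $G$ contribute to $S$. Since $u\neq0$, some $c_j^Tu$ is nonzero, so $W>0$ by (2) and Lemma 2.1 (a).

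Applying Lemma 2.1 (c) to $\ell_j^\pm$ gives $|c_j^Tu|\le\frac14(R+|c_j^Tx|)$. Taking $j\le n$, we obtain

$$\|u\|\le\tfrac14\left(\|x\|+R\sqrt n\right).\tag{7}$$

This bound does not depend on $\sigma$. We distinguish three ranges of $\|x\|$.

If $\|x\|\le\rho$, then $S\ge0$ by (4) and (a). Hence $Q>0$.

Next let $\|x\|\to\infty$. The terms $o(1)$ below do not depend on $\sigma$, $z$ or $u$. We have $\|\nabla G_i(x)\|\le(\beta_i+o(1))\|x\|$, so (4), (c) and (7) give

$$\sum_{i\ge2}z_iq_i\ge-(\lambda^2+o(1))\|x\|\,\|u\|^3\ge-\left(\tfrac14+o(1)\right)\lambda^2\|x\|^2\|u\|^2 .$$

Moreover, $G_1(x)=-(1+o(1))\lambda\|x\|^2$, and by (7)

$$t_1=-2\lambda x^Tu\ge-\left(\tfrac12+o(1)\right)\lambda\|x\|^2 .$$

Thus $t_1>\frac35G_1(x)$ for large $\|x\|$, and Lemma 2.1 (e) gives $z_1>\frac34|G_1(x)|$. Since $q_1=2\lambda\|u\|^2$,

$$z_1q_1\ge\left(\tfrac32+o(1)\right)\lambda^2\|x\|^2\|u\|^2 .$$

Hence there is a $\rho'>\rho$, independent of $\sigma$, such that $S\ge0$ and $Q>0$ whenever $\|x\|\ge\rho'$.

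Finally let $\rho\le\|x\|\le\rho'$. By (7), $u$ is bounded. So (4) yields $S\ge-C\|u\|$ with $C$ independent of $\sigma$. By (6), at most $n-1$ indices satisfy $|c_j^Tx|<\gamma\|x\|$. Therefore at least $n$ indices satisfy $|c_j^Tx|\ge2R$. By (6) again, one of these also satisfies $|c_j^Tu|\ge\gamma\|u\|$. For this index, one of the numbers $\ell_j^\pm(x)$ is at most $-\sigma R$. Lemma 2.1 (d) and (2) give

$$W\ge\sigma^2R\gamma\|u\| .$$

It suffices to choose $\sigma$ with $\sigma^2R\gamma>C$. $\square$

We can now prove the main result for compact sets.

**Theorem 4.6** *Let $g$ be a finite list of smooth concave functions on $\mathbb R^n$ with bounded Hessians, and let $R>0$. Then there is a list $k$ of $\nu(n)+5n$ smooth concave functions, positive on $\operatorname{int}B_R$, such that $Q>0$ for every compatible triple of $(g,k)$ with $u\ne0$.*

*In particular, if $g$ describes a compact set $X\subset\operatorname{int}B_R$, then $(g,k)$ is a benign description of $X$. For every monotone $C^1$-function $F$, every stationary point of its merit function is a KKT-point.*

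**Proof.** Choose $\lambda>0$ with $\lambda^2\ge\sum_i\sup\|\nabla^2g_i\|^2$, and put $G_1(x):=\lambda(R^2-\|x\|^2)$. Apply Proposition 4.4 with

$$T:=\nabla G_1\nabla G_1^T+\nabla g\nabla g^T,\qquad\rho:=2R/\gamma,$$

and call the resulting function $k'$. Then $G:=(G_1,g,k')$ satisfies the assumptions of Proposition 4.5. Let $k$ consist of $G_1$, $k'$ and the functions $\ell_j^\pm$. Their number is

$$1+(\nu(n)+n+1)+(4n-2)=\nu(n)+5n,$$

and all of them are positive on $\operatorname{int}B_R$. This proves the first assertion.

At a stationary point where $\nabla F(x)$ is positive semidefinite, (3) gives $Q\le0$. Hence $u=0$, and the point is a KKT-point. $\square$

**Remark 4.7** The new constraints are inactive on $X$. So the KKT-points of the enlarged system are the old ones with zero multipliers appended. At these points the matrices $M(J)$ of [1] are unchanged. By [1, Theorem 3.2 and Corollary 3.8], strong regularity and the nonsingularity of the generalized Jacobian are therefore preserved.

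Affine equations $Ax=b$ may also be present, with $\Psi$ defined as in [1], provided that the feasible set is nonempty and lies in $\operatorname{int}B_R$. Stationarity in their multiplier gives $Au=0$, so (3) is unchanged. We obtain $u=0$ and $\varphi(g_i(x),z_i)=0$ for all inequalities as before. The equation corresponding to (1) then becomes $A^T(Ax-b)=0$, which implies $Ax=b$.

### 4.2 General X

If the constraints may be changed outside $X$, the condition of Proposition 3.3 is the only obstruction.

**Theorem 4.8** *For a description $g$ of $X$, the following assertions are equivalent.*

*(a) $X$ has a benign description $(\tilde g,k)$ with $\tilde g=g$ on $X$.*

*(b) Each $g_i$ is affine on $X$ or constant on every ray contained in $X$.*

*If they hold, $k$ can be chosen positive on $X$ and with at most $\nu(n)+5n$ components.*

**Proof.** Theorem 3.1 and Proposition 3.3 show that (a) implies (b). Assume (b).

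We first note that any smooth $\tilde g$ with concave components that equals $g$ on $X$ describes $X$. Otherwise $\tilde g(x)\ge0$ at some $x\notin X$. The segment from $\hat x$ to $x$ would then contain a boundary point of $X$ at which $g=\tilde g>0$, which is impossible.

Let $\mathcal A$ be the set of indices for which $g_i$ agrees on $X$ with an affine function $\ell_i$, and put

$$P:=\{x\mid\ell_i(x)\ge0\ (i\in\mathcal A)\}.$$

Let $X_\infty$ be the recession cone of $X$, let $V$ be its linear span, and let $\pi$ be the orthogonal projection onto $V^\perp$. Put $D:=\operatorname{cl}\pi(X)$. For $i\notin\mathcal A$, assumption (b) gives $\nabla g_i(x)\in V^\perp$ on $X$. So these $g_i$ are constant on segments in $X$ parallel to $V$. If $V=\mathbb R^n$, then all indices belong to $\mathcal A$, and the affine description $(\ell_i)$ is benign by [1, Theorem 4.4]. We may therefore assume $V^\perp\ne\{0\}$.

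We claim that

$$X=P\cap\pi^{-1}(D).\tag{8}$$

The inclusion $\subseteq$ is clear. Let $x$ belong to the right-hand side, and put $x_\tau:=(1-\tau)x+\tau\hat x$ with $0<\tau<1$. Then $\pi x_\tau$ lies in the interior of $D$ relative to $V^\perp$, which is $\pi(\operatorname{int}X)$. So there is an $x'\in\operatorname{int}X$ with $x_\tau-x'\in V$. On the segment from $x'$ to $x_\tau$ the $\ell_i$ are positive. The other $g_i$ keep their positive values as long as the segment stays in $X$. Hence the segment never meets the boundary of $X$, and $x_\tau\in X$. Letting $\tau\to0$ proves (8).

Next we show that $D$ is compact. Fix $d$ in the relative interior of $X_\infty$. The linear part of each $\ell_i$ is nonnegative on $X_\infty$. So it either is positive at $d$ or vanishes on $V$. In the second case $\ell_i=\ell_i\circ\pi$ is nonnegative on $D$.

Suppose that $D$ had a recession direction $e\in V^\perp\setminus\{0\}$. Then, for large $\tau$, every $\ell_i$ would be nondecreasing along $e+\tau d$. By (8) we would have $e+\tau d\in X_\infty\subseteq V$, a contradiction. Thus $D$ is compact. The same two cases now show that $D+\tau d\subseteq P$ for some large $\tau$. By (8), $D+\tau d\subseteq X$.

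For $i\notin\mathcal A$ define $\hat g_i(\xi):=g_i(\xi+\tau d)$ on $V^\perp$. These functions are smooth and concave. For $x\in X$, the segment from $x$ to $\pi x+\tau d$ lies in $X$ and is parallel to $V$, so $g_i(x)=\hat g_i(\pi x)$. Choose $R$ with $D\subset\operatorname{int}B_R$. Using Lemma 4.2, change the $\hat g_i$ outside $B_R$ so that their Hessians are bounded. Theorem 4.6, applied in $V^\perp$, provides a list $\hat k$. Put

$$\tilde g_i:=\ell_i\ \ (i\in\mathcal A),\qquad\tilde g_i:=\hat g_i\circ\pi\ \ (i\notin\mathcal A),\qquad k:=\hat k\circ\pi .$$

Then $\tilde g=g$ and $k>0$ on $X$, so $(\tilde g,k)$ describes $X$.

Consider a stationary point for this description at which (M) holds. Equation (3) becomes

$$u^T\nabla F(x)u+\hat Q+\sum_{i\in\mathcal A}(\psi_a\psi_b)(\ell_i(x),z_i)=0 .$$

Here $\hat Q$ is the value of $Q$ for the system $(\hat g,\hat k)$ at the compatible triple formed by $\pi x$, the corresponding multipliers and $\pi u$. It is positive if $\pi u\ne0$ and zero if $\pi u=0$. Hence all terms vanish. In particular $\pi u=0$ and $\nabla\ell_i^Tu=0$ for $i\in\mathcal A$. By (8), $u$ belongs to the lineality space of $X$. Since $u^T\nabla F(x)u=0$, condition (M) gives $u=0$. $\square$

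**Corollary 4.9** *Suppose that $X$ has a description. Then $X$ has a benign description if and only if $X=P\cap\pi^{-1}(D)$, where $P$ is a polyhedron, $\pi$ is the orthogonal projection onto a subspace, and $D$ is a compact subset of that subspace which has a description there.*

**Proof.** Suppose that $X$ has this form. Describe $P$ by nonconstant affine functions, and compose a description of $D$ with $\pi$. Together these functions describe $X$, since they are positive on $\operatorname{int}X$. Every ray in $X$ is parallel to $\operatorname{Ker}\pi$, so Theorem 4.8 (b) holds.

Conversely, a benign description satisfies Theorem 4.8 (b). In the proof of that theorem, replace $D$ by the compact set described by the $\hat g_i$ and $R^2-\|\xi\|^2$. Then (8) still holds, because $\tilde g$ describes $X$. If $V=\mathbb R^n$, take $\pi=0$. $\square$

### 4.3 The Number of Constraints

We start with the Euclidean ball, for which Nash's theorem is not needed and the number of nonlinear constraints can be found exactly.

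**Proposition 4.10** *Let $g(x)=1-\|x\|^2$. The least number of non-affine components of $k$ in a benign description $(g,k)$ of the unit ball is $n+1$.*

**Proof.** Take $R=2$, $\rho=2R/\gamma$ and $N=n+1$. For small $\varepsilon$, the components of

$$k(x):=2\varepsilon^{-2}Z_1(\varepsilon x)$$

are concave on $B_{3\rho}$. Since $\nabla g\nabla g^T=4xx^T$, we have

$$\nabla g\nabla g^T+\nabla k\nabla k^T=4\varepsilon^{-2}\left(\nabla Z_1(\varepsilon x)\nabla Z_1(\varepsilon x)^T+(\varepsilon x)(\varepsilon x)^T\right).$$

This is a Killing field by Lemma 4.3. Add constants to make $k$ positive on $B_\rho$, and apply Lemma 4.2. Proposition 4.5, with $G_1=g$, now supplies affine constraints that complete a benign description.

Conversely, suppose that at most $n$ components $k_j$ are not affine. Then there is a $u\ne0$ with $\nabla k_j(0)^Tu\ge0$ for all of them. By concavity, these inequalities also hold at $x=-su$ for $s>0$. So these components contribute nonnegative terms to (5) at $x$, and affine components contribute nothing. The constraint $g$ contributes $4s\|u\|^4>0$. Hence (5) fails for small $s$, and $(g,k)$ is not benign. $\square$

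In general, quadratically many constraints are needed. The proof adapts the classical counting of jets for isometric immersions, see [5].

**Theorem 4.11** *For every $n$ there is a description $g$ of a compact set $X\subset\mathbb R^n$, with bounded Hessians, that has the following property. In every benign description $(\tilde g,k)$ of $X$ with $\tilde g=g$ on $X$, at least $n(n+1)/2$ components of $k$ are not affine.*

**Proof.** Put $s_n:=n(n+1)/2$. Choose $p_1,\dots,p_{s_n}\in B_1$ such that the matrices $p_jp_j^T$ form a basis of the symmetric matrices. A Killing field $K$ on $B_1$ satisfies

$$(x-p_j)^TK(x)(x-p_j)=(x-p_j)^TK(p_j)(x-p_j).$$

For $x$ near the origin, the matrices $(x-p_j)(x-p_j)^T$ still form a basis. Thus $K$ is determined near the origin by the values $K(p_j)$. In particular, the Taylor polynomials of any degree $l$ at the origin of all such fields form a vector space of dimension at most $s_n^2$.

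Consider the fields

$$K-\sum_{j=1}^{s_n-1}\nabla k_j\nabla k_j^T,\tag{9}$$

where $K$ is a Killing field on $B_1$ and the $k_j$ are smooth. The Taylor polynomial of degree $l$ of (9) is a polynomial function of that of $K$ and of those of degree $l+1$ of the $k_j$. So it depends on at most

$$s_n^2+(s_n-1)\binom{n+l+1}{n}$$

real parameters. For large $l$ this is less than $s_n\binom{n+l}{n}$, the dimension of the space of symmetric matrix polynomials of degree at most $l$. A polynomial map into a space of larger dimension is not onto. Hence some symmetric matrix polynomial $T$ is not of the form (9) on $B_1$.

Apply Proposition 4.4 to $-T$ with $\rho=1$, and call the result $g$. It describes a compact set $X\supseteq B_1$, its Hessians are bounded, and $\nabla g\nabla g^T-T$ is a Killing field on $B_1$.

Let $(\tilde g,k)$ be benign with $\tilde g=g$ on $X$. By Theorem 3.1, $\nabla g\nabla g^T+\nabla k\nabla k^T$ is a Killing field on $B_1$. Hence so is $T+\nabla k\nabla k^T$. Affine components of $k$ only contribute constant fields. If fewer than $s_n$ components were not affine, $T$ would be of the form (9), a contradiction. $\square$

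By Theorems 4.6 and 4.11, for compact sets and constraints with bounded Hessians, the number of redundant smooth concave constraints required in the worst case is $n^2/2+O(n)$.
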